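# The variance of Stein variational gradient descent in the proportional regime

Claude

*Autonomous unpublished manuscript*

## Abstract

Stein variational gradient descent (SVGD) underestimates variance in high dimension. Ba et al. predicted the size of this effect for a standard Gaussian target with $n<d$ particles, assuming that the particles end up nearly orthogonal. We prove their prediction for the Gaussian kernel without that assumption: from a random start, SVGD with the median bandwidth converges to a regular simplex of total variance exactly $(n-1)/(e-1)$. The proof rests on an operator norm approximation of the trajectory, valid for every well-conditioned Gaussian target and every ratio $n/d$. The approximating flow descends a trace-penalized covariance error, whose minimizer soft-thresholds the target's spectrum. In particular, for the standard Gaussian and $n>d$, the variance per coordinate settles at $n/(n+(e-2)d)$. Finally, we show that $O(d)$ particles prevent collapse, on average over time, for every smooth target.

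## 1 Introduction

SVGD [1] approximates a density $\pi\propto e^{-U}$ on $\mathbb R^d$ by $n$ interacting particles. With the Gaussian kernel, and with time sped up by a factor $n$, its continuous-time form is

$$\dot x_i=\sum_{j=1}^n k_{ij}\big(-\nabla U(x_j)+\varepsilon(x_i-x_j)\big),\qquad k_{ij}=e^{-\varepsilon|x_i-x_j|^2/2},\qquad \varepsilon=\frac{2\ell}{M}.\tag{1}$$

Here $M$ is the current median of the squared pairwise distances, so the kernel equals $e^{-\ell}$ at the median distance. The classical median heuristic takes $\ell$ constant, as in [2, 4], while [1] takes $\ell=\log n$. To make (1) defined everywhere, we replace $M$ by $\max\{M,M_0\}$ for an arbitrary $M_0\in(0,1]$.

A well-known failure of SVGD is *variance collapse* [2, 3]. In high dimension, the total variance $V=\frac1n\sum_i|x_i-\bar x|^2$ falls far below that of the target. Ba et al. [4] analyzed this effect in the proportional regime $n\asymp d$. For $\pi=\mathcal N(0,I_d)$, $\ell=1$ and $n<d$, they derived

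$$\frac Vd\approx\frac{1}{e-1}\cdot\frac nd.\tag{2}$$

Their derivation starts at a fixed point and assumes that its particles are nearly orthogonal with nearly equal norms. Independent samples have this geometry, but SVGD particles interact strongly, and it was left unproved that the algorithm reaches such a fixed point. Our goal is to derive (2) from the dynamics and to find what replaces it for more particles and other targets.

**Contributions:** We approximate the kernel matrix in operator norm along an explicit reference trajectory, and then show that SVGD follows that trajectory.

**(1)** For Gaussian targets and any ratio $n/d$, Theorem 1 approximates SVGD by a closed matrix flow, with error $O(\sqrt{\log n/n})$. Near-orthogonality of the particles is a consequence.

**(2)** Theorem 2 proves (2). The particles converge as $t\to\infty$, and we identify the limit exactly at finite $n$ and $d$.

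**(3)** Theorem 3 treats anisotropic targets and $n>d$. The long-run variance is at most the trace of a soft-thresholded target covariance, and we give conditions under which this is attained.

**(4)** Theorem 4 shows that $O(d)$ particles prevent collapse for every target with a Lipschitz score, log-concave or not, over arbitrarily long times. By Theorem 2, the linear dependence on $d$ cannot be improved.

**Partial progress:** We treat the Gaussian kernel in continuous time. Theorems 1–3 use an initial law centered at the target's mean. Theorem 3 takes $d\to\infty$ before $t\to\infty$, and we do not prove that its upper bound is attained for every covariance and every $n/d$. Theorem 4 bounds the variance only from below.

### 1.1 Related work

**Variance collapse.** Zhuo et al. [2] and Wang et al. [3] observed collapse and proposed kernels adapted to graphical models. Zhuo et al. also bounded the repulsive force under assumptions on the particle distribution. The closest work is [4], to which formula (2) and the use of the proportional limit for SVGD are due.

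**Finite-particle guarantees.** Convergence rates in kernel Stein discrepancy were proved in [5, 6], and uniform-in-time propagation of chaos is studied in [7]. To our knowledge, none of these results determines the variance when $n\asymp d$. Theorem 4 builds on the joint relative entropy identity of Banerjee, Balasubramanian and Ghosal [6]. For bilinear kernels, Liu et al. [8] derived closed covariance equations. Ours has an additional shrinkage term, which is responsible for the lost variance.

**Kernel matrix approximation.** El Karoui [9] showed that a kernel matrix of independent high-dimensional points is close to an affine kernel matrix plus a multiple of the identity. In regression, the identity term acts as an implicit ridge [10]. We prove an approximation of this form for the dependent points of our reference trajectory.

### 1.2 Notation

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $\exp^\circ$ for the entrywise exponential. Let $X\in\mathbb R^{n\times d}$ have rows $x_i$, and set

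$$u=\mathbf 1/\sqrt n,\quad P=I-uu^\top,\quad Z=PX/\sqrt n,\quad C=Z^\top Z,\quad \Gamma=ZZ^\top.$$

Thus $C$ is the particle covariance and $V=\operatorname{tr}C$. Put $K=(k_{ij})$, $D=\operatorname{diag}(K\mathbf 1)$, and

$$\delta_n=\sqrt{\log n/n},\qquad c_\ell=(e^\ell-1-\ell)/\ell.$$

The constant $c>0$, and the constants in $\lesssim$ and $O(\cdot)$, may depend on the parameters $\gamma,\ell,\Lambda$ below. Further dependence is shown by a subscript.

## 2 Main result

In Sections 2 and 3, the target is $\mathcal N(0,\Sigma)$, with $A=\Sigma^{-1}$, and the initial particles are i.i.d. $\mathcal N(0,\Sigma_0)$. The eigenvalues of $\Sigma$ and $\Sigma_0$ lie in $[1/\Lambda,\Lambda]$. The parameters $\ell,\Lambda$ are fixed, and $n/d\to\gamma\in(0,\infty)$. Starting from exact samples, $\Sigma_0=\Sigma$, is allowed.

For a nonzero covariance matrix $C$, define

$$\kappa(C)=\frac{c_\ell\operatorname{tr}C}{n},\qquad E(C)=C+\kappa(C)I-\Sigma,\qquad a(C)=\frac{\ell e^{-\ell}n}{\operatorname{tr}C}.$$

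The *reduced flow* starts at $\tilde Z(0)=Z(0)$ and solves

$$\dot{\tilde Z}=-a\,\tilde ZEA,\qquad\text{so that}\qquad \dot{\tilde C}=-a\,(\tilde CEA+AE\tilde C),\tag{3}$$

where $a$ and $E$ are evaluated at $\tilde C=\tilde Z^\top\tilde Z$.

**Theorem 1 (Trajectory approximation).** *Fix $T>0$. With probability $1-O_T(n^{-2})$, for all $t\le T$,*

$$\|Z(t)-\tilde Z(t)\|+\|C(t)-\tilde C(t)\|\lesssim_T\delta_n$$

*and*

$$\max_{i,j}\big|\langle x_i-\bar x,x_j-\bar x\rangle-V\,\mathbf 1\{i=j\}\big|\lesssim_T\sqrt{n\log n}.$$

The choice of norm matters. The operator norm controls every pairwise distance, and hence the median. It is also submultiplicative for entrywise products, so the nonlinear part of the kernel has a dimension-free Lipschitz constant. The remaining difficulty is that $K$ has one eigenvalue of order $n$, which we treat separately. The lemmas used below are proved in Appendix A.

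*Proof.* Constants may depend on $T$. We work on the event of Lemma 1.

**Separating the large eigenvalue.** Define

$$\eta=n\varepsilon,\quad W=\operatorname{diag}(e^{-\eta\Gamma_{ii}/2}),\quad w=Wu,\quad N=W\big(\exp^\circ(\eta\Gamma)-\mathbf 1\mathbf 1^\top\big)W.$$

Since $|x_i-x_j|^2=n(\Gamma_{ii}+\Gamma_{jj}-2\Gamma_{ij})$, we have $K=nww^\top+N$. Write $X/\sqrt n=u\bar x^\top+Z$, and introduce

$$m=n\big(\langle u,w\rangle\bar x+Z^\top w\big),\qquad F(Z)=\frac\eta n(D-K)Z-PNZA.\tag{4}$$

Equation (1) reads $\dot X=\varepsilon(D-K)X-KXA$. Projecting it onto $u^\perp$ and $u$ gives

$$\dot Z=F(Z)-\big(Pw\,m^\top+PNu\,\bar x^\top\big)A,\tag{5}$$

$$\dot{\bar x}=-A\big(\langle u,w\rangle m+(u^\top Nu)\bar x+Z^\top PNu\big).\tag{6}$$

**Bounding the residual of the reduced flow.** Put $\tilde\Gamma=\tilde Z\tilde Z^\top$, $v=\operatorname{tr}\tilde C/n$ and $\tilde\eta=\ell/v$. By Lemma 2, $\|\tilde Z\|\lesssim1$ and $v\asymp1$ on $[0,T]$.

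Let $Q$ be a rotation of $\mathbb R^n$ fixing $u$. Replacing $X(0)$ by $QX(0)$ preserves its law and the event of Lemma 1, and it replaces $\tilde Z(t)$ by $Q\tilde Z(t)$. Lemma 3 therefore applies at each fixed time and gives

$$\max_{i,j}|\tilde\Gamma_{ij}-v\mathbf 1\{i=j\}|\lesssim\delta_n,\qquad P\exp^\circ(\tilde\eta\tilde\Gamma)P=\tilde\eta\tilde\Gamma+(e^\ell-1-\ell)P+O(\delta_n).\tag{7}$$

Take a union bound over a time grid of spacing $1/n$. Between grid points, every term in (7) changes by $O(1/n)$, by the estimates in Lemma 4. Hence (7) holds throughout $[0,T]$ with probability $1-O(n^{-2})$.

Now evaluate the kernel quantities at $\tilde Z$. The first bound in (7) gives

$$\eta=\tilde\eta+O(\delta_n),\qquad W=e^{-\ell/2}I+O(\delta_n),\qquad \frac{D-K}n=e^{-\ell}P+O(\delta_n).$$

Since $e^\ell-1-\ell=\tilde\eta\kappa$, the second bound gives $PNP=e^{-\ell}\tilde\eta(\tilde\Gamma+\kappa P)+O(\delta_n)$. Therefore

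$$F(\tilde Z)=a\big(\tilde Z-(\tilde\Gamma+\kappa I)\tilde ZA\big)+O(\delta_n)=\dot{\tilde Z}+O(\delta_n).\tag{8}$$

**Bounding the weighted mean.** Let $\xi=\|Z-\tilde Z\|$. By Lemma 1, we can choose a constant $R$ with $|m(0)|\le Rn/2$. Stop at time $T$, or earlier if $\xi$ reaches $n^{-1/4}$ or $|m|$ reaches $Rn$.

Before stopping, Lemma 4 gives $|Pw|\lesssim\xi+\delta_n=o(1)$. Lemma 5 then gives $\frac{d}{dt}|m|\le-cn|m|+O(n)$. Consequently,

$$|m(t)|\le|m(0)|e^{-cnt}+O(1),\qquad\int_0^t|m|\,ds\lesssim1.\tag{9}$$

**Concluding the argument.** Combining (8) with Lemmas 4 and 5, we obtain

$$\dot\xi\lesssim\xi+\delta_n+|Pw|\,|m|+|\bar x|\lesssim(1+|m|)(\xi+\delta_n).$$

Grönwall's inequality and (9) give $\xi\lesssim\delta_n$. For large $n$, neither stopping threshold is reached. The remaining claims follow from $\|\tilde Z\|\lesssim1$ and (7). ∎

## 3 Applications of Theorem 1

### 3.1 Isotropic targets with fewer particles than dimensions

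We first return to the setting of [4].

**Theorem 2 (Convergence to a simplex).** *Let $\Sigma=I_d$ and $\gamma<1$. With probability $1-O(n^{-2})$, the particles converge exponentially fast as $t\to\infty$ to the vertices of a regular simplex centered at the origin, and*

$$\lim_{t\to\infty}V(t)=\frac{\ell\,(n-1)}{e^\ell-1}.$$

Taking $\ell=1$ proves (2). The limiting particles have equal norms and pairwise cosines $-1/(n-1)$, which also establishes the geometry assumed in [4].

The proof is in Appendix B. Theorem 1 brings the Gram matrix close to that of the simplex, and we show that the simplex attracts an operator norm neighborhood whose radius does not depend on the dimension.

### 3.2 Soft-thresholding of the covariance

Let $\sigma_1\ge\dots\ge\sigma_d$ be the eigenvalues of $\Sigma$, and let $r_*=\min\{n-1,d\}$. Define $\kappa_*>0$ and $V_*$ by

$$V_*=\frac{n\kappa_*}{c_\ell}=\sum_{j\le r_*}(\sigma_j-\kappa_*)_+.\tag{10}$$

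The solution is unique by monotonicity. When $\gamma>1$, write $C_*=(\Sigma-\kappa_*I)_+$.

**Theorem 3 (Soft-thresholding).** *Fix $T>0$. The following hold with probability $1-o(1)$. Only the $o(1)$ terms depend on $T$.*

*(a) For every $\Sigma$ and $\gamma$, with $E=E(C(t))$,*

$$\frac1T\int_0^T\frac{\operatorname{tr}(ECE)}d\,dt\lesssim\frac1T+o(1),\qquad\frac1T\int_0^T\frac{(V-V_*)_+}d\,dt\lesssim T^{-1/3}+o(1).$$

*(b) Suppose $\gamma>1$ and $\sigma_d\ge\kappa_*+\zeta$ for a fixed $\zeta>0$. Then, with constants also depending on $\zeta$,*

$$\tfrac1d\|C(t)-(\Sigma-\kappa_*I)\|_F^2\lesssim e^{-ct}+o(1)\qquad(t\le T).$$

*(c) Suppose $\gamma\ge2$, $c_\ell\le\Lambda\gamma$, and $\Sigma_0$ commutes with $\Sigma$. Then, for a constant $b$ depending only on $\Lambda$,*

$$\tfrac1d\|C(t)-C_*\|_F^2\le O(1/t)+b/\log\gamma+o(1)\qquad(0<t\le T).$$

Part (a) says that $C\approx\Sigma-\kappa I$ on the directions that the particles occupy. In part (b), every direction survives and loses the same variance,

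$$\kappa_*=\frac{c_\ell\operatorname{tr}\Sigma}{n+c_\ell d}.$$

For the standard Gaussian and $\ell=1$, the limiting variance per coordinate is therefore

$$\frac{\gamma}{e-1}\quad(\gamma<1),\qquad\qquad\frac{\gamma}{\gamma+e-2}\quad(\gamma>1).$$

Part (c) allows $c_\ell$ to be comparable to $\gamma$. The threshold can then lie inside the spectrum, and the directions below it are erased.

*Proof.* By Theorem 1, it suffices to study $\tilde C$, so we drop the tildes. We use the clock $\tau=\int_0^ta\,ds$ and denote $\tau$-derivatives by primes. Lemma 2 gives $a\gtrsim1$. Define

$$\Phi(C)=\frac12\|C-\Sigma\|_F^2+\frac{c_\ell}{2n}(\operatorname{tr}C)^2.$$

This function is $1$-strongly convex, with gradient $E$. Writing $\mathcal D=\operatorname{tr}(ECE)/d$, equation (3) gives

$$\Phi'=-2\operatorname{tr}(ECEA)\le-\frac{2d}{\Lambda}\mathcal D,\qquad\text{so}\qquad\int_0^\infty\mathcal D\,d\tau\lesssim1.\tag{11}$$

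**Part (a).** The first claim follows from (11). For the second, let $\Pi$ project onto the eigenvectors of $C$ with eigenvalue above $s>0$. Its rank is at most $r_*$. Since $C\succeq s\Pi$, we have $\operatorname{tr}(\Pi E)\le d\sqrt{\mathcal D/s}$. Hence

$$V\le sd+\operatorname{tr}(\Pi E)+\operatorname{tr}\big(\Pi(\Sigma-\kappa I)\big)\le sd+d\sqrt{\mathcal D/s}+\sum_{j\le r_*}(\sigma_j-\kappa)_+.$$

If $V>V_*$, then $\kappa>\kappa_*$ and the last sum is at most $V_*$. Optimizing over $s$ gives

$$(V-V_*)_+\le2d\,\mathcal D^{1/3}.\tag{12}$$

Jensen's inequality and (11) finish this part.

**Part (b).** By (11) and (12), the set of $\tau$ for which $\kappa>\kappa_*+\zeta/2$ has measure $O(1)$. Outside this set, (13) shows that $\lambda_{\min}(C)$ is nondecreasing whenever it is at most $\zeta/2$. At almost all times, $\lambda_{\min}'\ge-O(\lambda_{\min})$. Since $\lambda_{\min}(C(0))\gtrsim1$, we conclude that $\lambda_{\min}(C)\gtrsim1$ for all time.

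The unconstrained minimizer of $\Phi$ is $C_*=\Sigma-\kappa_*I$. Strong convexity now gives

$$d\,\mathcal D\gtrsim\|E\|_F^2\ge2\big(\Phi(C)-\Phi(C_*)\big)\ge\|C-C_*\|_F^2.$$

Together with (11), this proves exponential decay.

**Part (c).** In this paragraph, constants depend only on $\Lambda$. Since $E(C_*)\succeq0$ and $E(C_*)C_*=0$, the matrix $C_*$ minimizes $\Phi$ over the positive semidefinite cone.

Let $C^\circ$ solve the covariance equation in the clock $\tau$, starting from $\Sigma_0$. It stays diagonal in a common eigenbasis of $\Sigma_0$ and $\Sigma$. Its entries satisfy $0<c_j\le\Lambda$ and $c_j'=-2c_jE_{jj}/\sigma_j$. With $c_j^*=(\sigma_j-\kappa_*)_+$, convexity gives

$$\Big(\sum_j\sigma_j(c_j-c_j^*\log c_j)\Big)'=-2\langle E(C^\circ),C^\circ-C_*\rangle\le-2\big(\Phi(C^\circ)-\Phi(C_*)\big).$$

The sum starts at $O(d)$ and stays above $-O(d)$. Since $\Phi(C^\circ)$ is nonincreasing, $\Phi(C^\circ(\tau))-\Phi(C_*)\lesssim d/\tau$.

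By Lemma 1, $\|C(0)-\Sigma_0\|\lesssim\gamma^{-1/2}$. As $c_\ell d/n\le2\Lambda$, both the covariance vector field and $\Phi/d$ are $O(1)$-Lipschitz in operator norm on bounded sets. Grönwall's inequality gives $\|C-C^\circ\|\lesssim\gamma^{-1/4}$ for $\tau\le c\log\gamma$. Afterwards, $\Phi(C)$ can only decrease. Thus

$$\tfrac12\|C-C_*\|_F^2\le\Phi(C)-\Phi(C_*)\lesssim d\Big(\frac1\tau+\frac1{\log\gamma}\Big).\qquad∎$$

## 4 Linearly many particles suffice for smooth targets

We now drop the Gaussian assumptions and allow $\ell$ to depend on $n$. Suppose $U\in C^2$ has a Lipschitz gradient, rescaled so that $\|\nabla^2U\|\le1$. By the Cramér–Rao inequality, every such target has total variance at least $d$, with equality for $\mathcal N(0,I_d)$.

**Theorem 4 (No collapse).** *Let the initial joint law $p_0$ satisfy $H_0=\mathrm{KL}(p_0\,\|\,\pi^{\otimes n})<\infty$. Suppose $n\ge\max\{64e^\ell,2/\ell\}$ and $d\ge6(\ell+1)$. Then, for every $T>0$,*

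$$\frac1T\int_0^T\mathbb E\Big(1-\frac{V(t)}d-\frac{2(\ell+1)}d\Big)_+^2dt\le\frac{20e^\ell}{\ell}\cdot\frac dn\Big(3+\frac{H_0}{ndT}\Big).$$

The proof is in Appendix C. To interpret the bound, take $H_0=O(ndT)$. For fixed $\ell$, a relative variance deficit of $\delta+O(1/d)$, in root mean square, is guaranteed with $O(d/\delta^2)$ particles.

For $\ell=(\log n)/\alpha$ with fixed $\alpha>1$, the deficit vanishes whenever $n\ge d^{\alpha/(\alpha-1)}$ and $\log n=o(d)$. Thus enlarging the bandwidth of [1] by any constant factor makes polynomially many particles sufficient. At $\alpha=1$ the bound gives no information.

## A Auxiliary lemmas

**Lemma 1 (Initialization).** *Let $r=\lfloor\min\{n,d\}/2\rfloor$. With probability $1-O(e^{-cn})$:*

- *$\|Z(0)\|+|\bar x(0)|\lesssim1$, and the $r$-th largest eigenvalue of $C(0)$ is $\gtrsim1$.*
- *If $\gamma\ne1$, all $\min\{n-1,d\}$ nonzero eigenvalues of $C(0)$ are $\gtrsim1$.*
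- *If $\gamma\ge2$, then $\|C(0)-\Sigma_0\|$ is at most an absolute constant times $\Lambda/\sqrt\gamma$.*

*Proof.* In a basis of $u^\perp$, we have $Z(0)=G\Sigma_0^{1/2}/\sqrt n$, where $G$ is a standard Gaussian $(n-1)\times d$ matrix. For $p\ge q$, the singular values of a standard Gaussian $p\times q$ matrix lie within $\sqrt q+s$ of $\sqrt p$ with probability at least $1-2e^{-s^2/2}$ [11]. Apply this to $G$ or its transpose, to its first $r$ columns, and to the vector $\sqrt n\,\Sigma_0^{-1/2}\bar x(0)$. ∎

**Lemma 2 (Bounds on the reduced flow).** *On the event of Lemma 1, the flow (3) exists for all time. It satisfies $\|\tilde C\|\lesssim1$, $a\gtrsim1$ and $\operatorname{tr}\tilde C/n\gtrsim e^{-O(t)}$. For almost every $t$, each ordered eigenvalue $\lambda$ has a unit eigenvector $q$ with*

$$\dot\lambda=2a\lambda\big(1-(\lambda+\kappa)\,q^\top Aq\big).\tag{13}$$

*Proof.* Equation (13) is the perturbation formula $\dot\lambda=q^\top\dot{\tilde C}q$. It shows that eigenvalues above $\Lambda$ decrease, which gives the first two bounds.

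Let $v=\operatorname{tr}\tilde C/n$, so that $\lambda_r\le nv/r$. If $v$ is below a sufficiently small constant, then $(\lambda_r+\kappa)\Lambda\le1$ and $\dot\lambda_r\ge0$. Otherwise $a\lesssim1$ and $\dot\lambda_r\ge-O(\lambda_r)$. Thus $v\gtrsim\lambda_r\gtrsim e^{-O(t)}$. These bounds also give global existence. ∎

**Lemma 3 (Kernels of a randomly rotated Gram matrix).** *Let $\Gamma_0\succeq0$ satisfy $\Gamma_0u=0$ and $\|\Gamma_0\|\le R$. Put $v=\operatorname{tr}\Gamma_0/n$ and fix $0<\eta\le R$. Let $\Gamma=Q\Gamma_0Q^\top$, where $Q$ is Haar distributed on the rotations fixing $u$. For large $n$, with probability at least $1-n^{-3}$,*

$$\max_{i,j}|\Gamma_{ij}-v\mathbf 1\{i=j\}|\lesssim_R\delta_n,\qquad\big\|P\exp^\circ(\eta\Gamma)P-\eta\Gamma-(e^{\eta v}-1-\eta v)P\big\|\lesssim_R\delta_n.$$

*Proof.* A function on $SO(n-1)$ that is $1$-Lipschitz in Frobenius norm deviates from its mean by more than $s$ with probability at most $2e^{-cns^2}$ [12]. The map $Q\mapsto\Gamma$ is $2R$-Lipschitz, and $\mathbb E\Gamma=\frac{nv}{n-1}P$. A union bound proves the first claim, with a bound $b\delta_n$ for some $b=b(R)$.

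Define $\psi(x)=e^{\eta x}-1-\eta x$ on $[-b\delta_n,b\delta_n]$, and extend it continuously by constants outside this interval. Then $\psi$ is $O_R(\delta_n)$-Lipschitz and $|\psi|\lesssim_R\delta_n^2$. Put $H_{ij}=\psi(\Gamma_{ij})\mathbf 1\{i\ne j\}$.

For each unit vector $q$, the function $Q\mapsto q^\top Hq$ is $O_R(\delta_n)$-Lipschitz. A union bound over a $1/4$-net of size $9^n$ gives $\|H-\mathbb EH\|\lesssim_R\delta_n$ with probability at least $1-e^{-n}$. By invariance under even permutations, the off-diagonal entries of $\mathbb EH$ are all equal. Therefore $\|P(\mathbb EH)P\|\lesssim_R\delta_n^2$.

On the event of the first claim, the matrix $\exp^\circ(\eta\Gamma)-\mathbf 1\mathbf 1^\top-\eta\Gamma$ has off-diagonal part $H$ and diagonal entries $e^{\eta v}-1-\eta v+O_R(\delta_n)$. Multiplying by $P$ on both sides proves the second claim. ∎

**Lemma 4 (Operator norm regularity).** *On the set $\{Z=PZ:\ \|Z\|\le R,\ M\ge n/R\}$, the quantities $\eta$, $W$, $N$, $(D-K)/n$ and $F$ are bounded and Lipschitz in operator norm, with constants independent of $n,d$. Also $\langle u,w\rangle\gtrsim_R1$.*

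*Proof.* The map $Z\mapsto\Gamma$ is Lipschitz, matrix entries are bounded by the operator norm, and the median is $1$-Lipschitz in the maximum norm. This proves the claims for $\eta$, $W$ and $\langle u,w\rangle$, and shows that each $k_{ij}$ is Lipschitz.

A Laplacian with weights bounded in absolute value by $b$ has norm at most $2nb$, which handles $(D-K)/n$. For $N$, use

$$\exp^\circ(\eta\Gamma)-\mathbf 1\mathbf 1^\top=\sum_{p\ge1}\frac{\eta^p}{p!}\Gamma^{\circ p}$$

and Schur's inequality $\|B_1\circ B_2\|\le\|B_1\|\|B_2\|$. The claim for $F$ follows. ∎

**Lemma 5 (Damping of the weighted mean).** *Suppose $Z$ stays in the set of Lemma 4 and $|m|\le Rn$. Suppose also that $|Pw|$ and $1/n$ are below a small constant depending on $R$. Then, for almost every time, with constants depending on $R$,*

$$|\bar x|\lesssim|m|/n+|Pw|,\qquad\|\dot Z-F(Z)\|\lesssim|Pw|\,|m|+|PNu|\,|\bar x|,$$

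$$\frac d{dt}|m|\le-cn|m|+O\big(n(\|F(Z)\|+|Pw|+|PNu|)\big).$$

*Proof.* The first bound follows from (4) and $Z^\top w=Z^\top Pw$. In particular, $|\bar x|\lesssim1$. The second follows from (5).

Lemma 4 gives $|\dot w|\lesssim\|\dot Z\|$. Differentiating $m$ and using (6), we get

$$\dot m/n=-\langle u,w\rangle^2Am+O\big(|\bar x|+|PNu|+\|\dot Z\|\big).$$

Insert the first two bounds and take the inner product with $m/|m|$. The error terms $|m|/n$ and $|Pw||m|$ are absorbed because $\langle u,w\rangle^2A\succeq cI$. ∎

## B Proof of Theorem 2

Put $g_*=1/(1+c_\ell)=\ell/(e^\ell-1)$.

### B.1 Reaching a neighborhood of the simplex

The matrix $\tilde\Gamma$ has $n-1$ nonzero eigenvalues. They are initially $\asymp1$, and in the clock $\tau=\int_0^ta\,ds$ they solve $\lambda'=2\lambda(1-\kappa-\lambda)$.

Since $\kappa\le c_\ell\lambda_{\max}$, the largest one stays $\gtrsim1$. The ratio $\varrho=\lambda_{\max}/\lambda_{\min}$ of the extreme nonzero eigenvalues satisfies

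$$\varrho'=-2\lambda_{\max}(\varrho-1),$$

so $\varrho-1\lesssim e^{-c\tau}$. It follows that

$$\lambda_{\max}'=2\lambda_{\max}\big(1-(1+c_\ell)\lambda_{\max}\big)+O(e^{-c\tau}+1/n).$$

Consequently,

$$\|\tilde\Gamma(t)-g_*P\|\lesssim e^{-ct}+1/n.\tag{14}$$

### B.2 Local stability of the exact dynamics

Write $\Gamma=g(P+\Delta)$ with $g=\operatorname{tr}\Gamma/(n-1)$. Then $\Delta=P\Delta P$ and $\operatorname{tr}\Delta=0$. Let $\Delta_0$ be the diagonal part of $\Delta$, and suppose that

$$\rho=|g-g_*|+\|\Delta\|$$

is small. All squared distances equal $2ng(1+O(\|\Delta\|))$, so $\hat\ell:=\eta g=\ell+O(\|\Delta\|)$.

We have $F(Z)=LZ$, where $L=\frac\eta n(D-K)-PNP$. We expand $L$ in $\Delta$, holding $\eta$ and $g$ fixed. The arguments of Lemma 4 bound its second derivative in operator norm independently of $n$.

At $\Delta=0$, symmetry gives $Pw=PNu=0$. Hence $|Pw|+|PNu|\lesssim\|\Delta\|$. Moreover, $PNP=PKP-n(Pw)(Pw)^\top$ has the same value and first derivative as $PKP$ at $\Delta=0$. At this point,

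$$L=\mu P,\qquad\mu=\eta e^{-\hat\ell}-(1-e^{-\hat\ell}).$$

The first-order change of $K$ is

$$(\mathrm dK)_{ij}=\hat\ell e^{-\hat\ell}\Big(\Delta_{ij}-\frac{\Delta_{ii}+\Delta_{jj}}2\Big).$$

Using $\Delta\mathbf 1=0$ and $\operatorname{tr}\Delta=0$, we obtain

$$P(\mathrm dK)P=\hat\ell e^{-\hat\ell}\Delta,\qquad\mathrm dD=-\tfrac n2\hat\ell e^{-\hat\ell}\Delta_0.$$

Since $L=PLP$ and $\eta=e^\ell-1+O(\rho)$, this gives

$$L=\mu P-\alpha_1\Delta-\alpha_2P\Delta_0P+O\big(\rho(\rho+1/n)\big),\tag{15}$$

where $\alpha_1=\ell e^{-\ell}$ and $\alpha_2=\ell(1-e^{-\ell})/2$. Also,

$$g\mu=-(1-e^{-\ell})(g-g_*)+O(\|\Delta\|).$$

In particular, $\|F(Z)\|\lesssim\rho$. While $|m|\le n$, Lemma 5 therefore gives

$$\frac d{dt}|m|\le-cn|m|+O(n\rho),\tag{16}$$

and $\dot\Gamma=L\Gamma+\Gamma L+O(\rho(\rho+|m|))$.

Set $\mathcal E=\rho(\rho+|m|+1/n)$. The matrix $P\Delta_0P$ is traceless and has diagonal part $(1-2/n)\Delta_0$. Substituting (15) and separating the trace, the traceless part and its diagonal, we find

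$$\begin{aligned}\dot g&=-2(1-e^{-\ell})(g-g_*)+O(\|\Delta\|+\mathcal E),\\ \dot\Delta&=-2\alpha_1\Delta+O(\|\Delta_0\|+\mathcal E),\\ \dot\Delta_0&=-2(\alpha_1+\alpha_2)\Delta_0+O(\mathcal E).\end{aligned}$$

This system is triangular. Choose a large constant $b_1$, then a larger constant $b_2$, and define

$$\Psi=|g-g_*|+b_1\|\Delta\|+b_2\|\Delta_0\|\asymp\rho.$$

There is a constant $c_0>0$ such that $\dot\Psi\le-c\Psi$ whenever $\rho+|m|+1/n\le c_0$.

### B.3 Concluding the argument

Fix a sufficiently small constant $\rho_0$. By (14) and Theorem 1, there is a fixed $T\ge2$ such that $\rho\le\rho_0$ on $[T-1,T]$, with probability $1-O(n^{-2})$. Equations (9) and (16) give $|m(T)|\lesssim\rho_0$.

After time $T$, as long as $\rho+|m|+1/n\le c_0$, the decrease of $\Psi$ gives $\rho\lesssim\rho_0$, and (16) gives $|m|\lesssim\rho_0$. For small $\rho_0$ and large $n$, the boundary of this region is never reached. Thus $\rho$, $m$ and $\bar x$ tend to zero exponentially.

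Since $\|\dot Z\|\lesssim\rho$, the particles converge. Their limit has mean zero and $\Gamma=g_*P$. It is therefore a centered regular simplex with $V=(n-1)g_*$. ∎

## C Proof of Theorem 4

### C.1 Entropy balance

Let $b$ be the vector field (1) on $\mathbb R^{nd}$, and put $g_i=\nabla U(x_i)$. The field is locally Lipschitz with at most linear growth. For such fields the flow exists globally, and its Jacobian determinant is $\exp\int_0^t\operatorname{div}b\,ds$ for almost every initial point [13]. Thus the joint density satisfies

$$\log\frac{p_T}{\pi^{\otimes n}}(X(T))=\log\frac{p_0}{\pi^{\otimes n}}(X(0))-\int_0^T\mathcal G\,dt,\qquad\mathcal G=\operatorname{div}b-\sum_i\langle g_i,b_i\rangle.$$

We will see that $\mathcal G$ is bounded below. Taking expectations and using nonnegativity of relative entropy, as in [6], gives

$$\mathbb E\int_0^T\mathcal G\,dt\le H_0.\tag{17}$$

For $\omega\sim\mathcal N(0,\varepsilon I_d)$, define

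$$f(\omega)=-\sum_je^{-\mathrm i\langle\omega,x_j\rangle}(g_j+\mathrm i\omega),\qquad\phi(x)=\mathbb E_\omega\big[e^{\mathrm i\langle\omega,x\rangle}f(\omega)\big],\qquad\mathcal S=\mathbb E_\omega|f|^2.$$

Then $b_i=\phi(x_i)$ and

$$\sum_i\big(\operatorname{div}\phi(x_i)-\langle g_i,\phi(x_i)\rangle\big)=\mathcal S.$$

The term $j=i$ contributes $\varepsilon d$ to $\operatorname{div}\phi(x_i)$, but it contributes $-\operatorname{tr}\nabla^2U(x_i)$ to $\operatorname{div}_{x_i}b_i$. Including the dependence of $\varepsilon$ on the particles, we obtain, almost everywhere,

$$\mathcal G=\mathcal S-n\varepsilon d-\sum_i\operatorname{tr}\nabla^2U(x_i)+\sum_i\big\langle\nabla_{x_i}\log\varepsilon,\ \varepsilon\partial_\varepsilon\phi(x_i)\big\rangle.$$

Applying $\varepsilon\partial_\varepsilon$ to the log density of $\omega$ gives $|\omega|^2/(2\varepsilon)-d/2$, whose second moment is $d/2$. By Cauchy–Schwarz, $|\varepsilon\partial_\varepsilon\phi|\le\sqrt{d\mathcal S/2}$.

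Almost everywhere, the median is locally one squared distance or the average of two. Where the floor is inactive, this gives

$$\sum_i|\nabla_{x_i}\log\varepsilon|\le4/\sqrt M=\sqrt{8\varepsilon/\ell}.$$

Where the floor is active, this sum is zero. The last term of $\mathcal G$ is therefore at most $2\sqrt{\varepsilon d\mathcal S/\ell}\le\mathcal S/2+2\varepsilon d/\ell$ in absolute value. Since $n\ell\ge2$,

$$\mathcal G\ge\mathcal S/2-nd(1+2\varepsilon).\tag{18}$$

### C.2 Small variance forces a large discrepancy

Define

$$\mathcal K=\sum_{i,j}k_{ij},\qquad\mathcal Q=\frac\varepsilon{\mathcal K}\sum_{i,j}k_{ij}|x_i-x_j|^2.$$

At least half of the kernel entries are at least $e^{-\ell}$, so $\mathcal K\ge n^2e^{-\ell}/2$. We also have

$$\mathcal Q=\frac2{\mathcal K}\sum_{i,j}k_{ij}\log\frac1{k_{ij}}\le2\log\frac{n^2}{\mathcal K}\le2(\ell+1),\qquad\mathcal Q\le2\varepsilon V.\tag{19}$$

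The first bound uses Jensen's inequality. The second holds because the weights decrease with distance, while the unweighted mean squared distance is $2V$.

Let $f_0(\omega)=-\mathrm i\omega\sum_je^{-\mathrm i\langle\omega,x_j\rangle}$. Differentiating the Gaussian characteristic function gives

$$\mathbb E_\omega|f_0|^2=\mathcal K\varepsilon(d-\mathcal Q),\qquad\mathbb E_\omega\langle f_0,f-f_0\rangle=-\frac\varepsilon2\sum_{i,j}k_{ij}\langle x_i-x_j,g_i-g_j\rangle\ge-\frac{\mathcal K\mathcal Q}2.$$

Cauchy–Schwarz now yields

$$\mathcal S\ge\mathcal K\varepsilon d\Big(1-\frac{\mathcal Q}d-\frac{\mathcal Q}{2\varepsilon d}\Big)_+^2.\tag{20}$$

### C.3 Concluding the argument

Suppose first that $\varepsilon\ge1$. Since $\mathcal Q/d\le1/3$, equation (20) and $n\ge64e^\ell$ give

$$\mathcal S/4\ge n^2e^{-\ell}\varepsilon d/32\ge2nd\varepsilon.$$

Substituting this in (18), and bounding $2\varepsilon$ by $2$ when $\varepsilon<1$, shows that in both cases $\mathcal G\ge\mathcal S/4-3nd$. By (17),

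$$\frac1T\,\mathbb E\int_0^T\mathcal S\,dt\le4\big(3nd+H_0/T\big).\tag{21}$$

If $V\le d$, Markov's inequality gives $M\le4Vn/(n-1)\le5d$, and hence $\varepsilon\ge2\ell/(5d)$. Equations (19) and (20) then give

$$\mathcal S\ge\frac{n^2\ell e^{-\ell}}5\Big(1-\frac Vd-\frac{2(\ell+1)}d\Big)_+^2.$$

This inequality also holds when $V>d$, since its right side is then zero. Combining it with (21) proves the theorem. ∎
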